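\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asu}[thm]{Assumption}
\newcommand{\reals}{\mathbb{R}}

\title{Time-scaling in the persistent adjoint method for mass action kinetics: a sharp threshold for descent near exact fits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flynn's persistent adjoint method alternates gradient steps of size $\epsilon$ with state and adjoint iterations, which stop once their increment is at most $\delta$ times the norm of the previous gradient estimate. We ask how these parameters must depend on the strength of binding in least squares fitting of heterodimerization networks. Let $M/(1+M)$ bound Flynn's contraction coefficient on the initial sublevel set, and let $p\geq1$ be the weight of the state in the stopping test. The original analysis calls for both $\epsilon$ and $\delta/p$ to be of order $M^{-3}$. Given an accurate initial state and adjoint, we prove descent and gradient convergence on the unconstrained model when $\epsilon,\delta\leq c$ and $\delta/p\leq cM^{-1/2}$. Here $c$ depends only on the numbers of species and experiments and on a bound for the initial loss. If the initial loss is at most $1/M$, the last condition can be relaxed to $\min\{\epsilon,\delta/p\}\leq cM^{-1/2}$. A well-conditioned example with four species shows that this is sharp up to the constant. For $\epsilon,\delta\leq1$ beyond the threshold, exactly initialized runs starting near its solution increase the loss by arbitrarily large factors, and the linearized method diverges.
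\end{abstract}

\section{Introduction}
This article concerns the problem of fitting reaction rates to equilibrium data:
\begin{equation}\label{problem}
\min_{w\in\reals^D}\; e(x)=\frac1m\sum_{l=1}^m\|x^l-\widetilde x^l\|_2^2
\quad\text{subject to}\quad x^l=f(x^l,w;b^l),\quad 1\leq l\leq m,
\end{equation}
where
\begin{equation}\label{fdef}
f_i(x,w;b)=b_i-\log\Big(1+\sum_{j:\{i,j\}\in D}e^{w_{ij}+x_j}\Big),\qquad 1\leq i\leq n.
\end{equation}
There are $n$ simple species, and each pair $\{i,j\}$ in the set $D$ forms a complex at rate $e^{w_{ij}}$. In experiment $l$, the vectors $b^l$, $x^l$ and $\widetilde x^l$ hold the logarithms of the total, free and observed concentrations. The constraints have a unique solution $x^*(w)$, and we call $E=e\circ x^*$ the loss.

Problem \eqref{problem} is the principal application of the persistent adjoint method of Flynn \cite{flynn}, recalled below as Algorithm \ref{algo}. The method has three parameters: a step-size $\epsilon$, a relative tolerance $\delta$ for the inner loop, and a weight $p$ that balances the state against the adjoint in the stopping test. By \cite[Proposition 5.1]{flynn}, the map $f$ is a contraction on $\{x\leq b\}$ with coefficient $M(w)/(1+M(w))$, where
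\[
M(w)=\Big(\max_i\sum_{j:\{i,j\}\in D}e^{w_{ij}}\Big)\max_{l,i}e^{b^l_i}.
\]
Since $M(w)$ is unbounded, the convergence theorem \cite[Theorem 4.4]{flynn} does not cover \eqref{problem}, as is pointed out there. If one imposes a bound $M(w)\leq M$ and treats the derivatives of $f$ and $e$ as being of order one, that theorem prescribes
\[
\epsilon\asymp M^{-3},\qquad \delta\asymp M^{-1},\qquad p\asymp M^2.
\]
The experiments in \cite{flynn} succeed with $\epsilon=0.4$, $\delta=0.01$ and $p=1$, and the paper closes by asking for a weaker dependence of the parameters on such constants.

We show that most of this dependence can be removed, and that the remainder is necessary for descent. Theorem \ref{upper} proves descent and gradient convergence without constraints on $w$, starting from an accurate state and adjoint. The upper limits it places on $\epsilon$ and $\delta$ separately depend only on $n$, $m$ and a bound for the initial loss. The rates enter through the single requirement that $\delta/p$ be at most a small multiple of $M^{-1/2}$. When the initial loss is at most $1/M$, this can be weakened to
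\begin{equation}\label{threshold}
\min\{\epsilon,\delta/p\}\lesssim M^{-1/2}.
\end{equation}

Our main result, Theorem \ref{lower}, is a matching lower bound. It concerns a network of four species with exact data, on which gradient descent converges locally at a rate independent of $M$. If $\epsilon,\delta\leq1\leq p$ and \eqref{threshold} fails by a large enough absolute factor, then $\sup_kE(w_k)/E(w_0)$ tends to infinity as $w_0$ approaches the solution along a certain line, although the state and adjoint are initialized exactly. Thus no fixed parameters in this range guarantee descent for all four-species networks, however small $\epsilon$ and $\delta$ are. For the linearization of the example the iterates are unbounded. For the nonlinear network we prove unbounded overshoot, and we do not decide whether the iterates eventually return and converge.

\subsection{Related work}
The iteration \eqref{fdef} was studied by Gnacadja \cite{gnacadja} and by van Dorp, Berger and Carlon \cite{vandorp}, who discuss its slow convergence under strong binding. A recursion of the same form occurs in the counting of matchings, where Bayati et al.\ \cite{bayati} obtained a square-root improvement of the contraction rate by taking two steps at a time. Proposition \ref{twostep} is a weighted form of their estimate. See \cite{deniskin} for a recent two-step analysis of a related map. Our bound on sensitivities comes from the classical fact that a weighted least squares solution is a convex combination of basic solutions \cite{bental}, and is therefore bounded independently of the weights \cite{stewart}. Bounds on the response of detailed-balance networks to their inputs appear in \cite{degreef}. We claim no novelty for these two tools.

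Sufficient conditions for the convergence of coupled state, adjoint and parameter iterations are known in several settings \cite{hamdi,sirignano,dizon}. For linear inverse problems and a fixed number of inner iterations, Bonazzoli, Haddar and Vu \cite{bonazzoli} give step-size conditions, including necessary and sufficient ones in the scalar case. Macedo and Bueno \cite{macedo} tighten state and adjoint residuals until they are small in proportion to the current gradient estimate, which yields a sufficient condition for convergence. Oracle lower bounds for bilevel optimization, such as \cite{chen}, count the steps needed by general algorithms on specially built problems, and do not address a particular stopping rule. We know of no earlier matching bounds for a method whose inner loop is ended by a residual test. The difficulty is that an example cannot prescribe the lengths of the inner loops. It must cause the test to accept inaccurate states, repeatedly and for arbitrarily small $\delta$.

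\subsection{Outline}
Section \ref{sec:net} collects two estimates for heterodimerization networks. Section \ref{sec:upper} states the algorithm and proves the convergence theorem. In Section \ref{sec:linear} we introduce the example and show that the linearized method diverges on it. Section \ref{sec:lower} transfers this to the nonlinear network and combines the two bounds.

\section{Estimates for heterodimerization networks}\label{sec:net}
In this section we consider one experiment and omit $b$ from the notation. Put
\[
q_i(x,w)=\Big(1+\sum_{j:\{i,j\}\in D}e^{w_{ij}+x_j}\Big)^{-1},\qquad
P_{ij}(x,w)=q_i(x,w)\,e^{w_{ij}+x_j},
\]
with $P_{ij}=0$ when $\{i,j\}\notin D$. Then $\partial f/\partial x=-P$ and $\partial f_i/\partial w_{ij}=-P_{ij}$, and row $i$ of $P$ sums to $1-q_i<1$. Hence $f$ is nonexpansive in each of $x$ and $w$ for the norm $\|\cdot\|_\infty$. The entries of $P$ have derivatives bounded by an absolute constant.

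\begin{prop}\label{twostep}
Let $\kappa\geq1$ and $M(w)\leq\kappa^2$.
\begin{enumerate}
\item The map $x\mapsto f(f(x,w),w)$ is a contraction of $(\reals^n,\|\cdot\|_\infty)$ with coefficient $1-1/(2\kappa)$.
\item If $\|x-x^*(w)\|_\infty\leq1$, then $\|(I+P(x,w))^{-1}\|_\infty\leq81\kappa$.
\end{enumerate}
\end{prop}
\begin{proof}
The Jacobian of the two-step map is $P(f(x,w),w)P(x,w)$. Fix $i$, and for the neighbors $j$ of $i$ put $\alpha_j=e^{w_{ij}+b_j}$ and $q_j=q_j(x,w)$. Let $Q=\sum_j\alpha_jq_j$. Since $\sum_j\alpha_j\leq\kappa^2$, the Cauchy--Schwarz inequality gives $\sum_j\alpha_jq_j^2\geq Q^2/\kappa^2$. Using $e^{f_j(x,w)}=e^{b_j}q_j$, row $i$ of the Jacobian sums to
\[
\frac{\sum_j\alpha_jq_j(1-q_j)}{1+Q}
\leq1-\frac{1+Q^2/\kappa^2}{1+Q}
\leq1-\frac{\max\{1,Q/\kappa\}}{1+Q}
\leq1-\frac1{1+\kappa}.
\]
This proves the first part.

Row $i$ of $P^2$ sums to $1-q_i-\sum_jP_{ij}q_j$. At $x^*(w)$, the estimate above gives $q_i+\sum_jP_{ij}q_j\geq1/(2\kappa)$. Moving $x$ by at most $1$ changes each $\log q_j$ by at most $1$ and each finite $\log P_{ij}$ by at most $2$. Hence $\|P(x,w)^2\|_\infty\leq1-\exp(-3)/(2\kappa)$. The second part follows from $(I+P)^{-1}=(I-P)(I-P^2)^{-1}$.
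\end{proof}

Next, define the sensitivity matrix
\[
J(x,w)=(I+P(x,w))^{-1}\frac{\partial f}{\partial w}(x,w).
\]
By the implicit function theorem, $J(x^*(w),w)$ is the derivative of $x^*$. Although the first factor can be large, the product is bounded, both at equilibrium and away from it.

\begin{prop}\label{sens}
The function $J$ is bounded and Lipschitz on $\reals^n\times\reals^D$, with constants that depend only on $n$.
\end{prop}
\begin{proof}
Let $S$ be the matrix whose rows are the indicator vectors of the singletons $\{i\}$ and of the pairs $\{i,j\}\in D$. Let $\Theta$ be the diagonal matrix with corresponding entries $e^{x_i}$ and $e^{w_{ij}+x_i+x_j}$. Multiplying row $i$ of $I+P$ and of $\partial f/\partial w$ by $e^{x_i}/q_i$ shows that, for $\dot w\in\reals^D$ and $\zeta=(0,\dot w)$,
\[
J\dot w=-(S^T\Theta S)^{-1}S^T\Theta\zeta.
\]
Apply Cramer's rule, and expand the numerator and denominator by the Cauchy--Binet formula. The result is
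\begin{equation}\label{convex}
J\dot w=-\sum_B\pi_B\,S_B^{-1}\zeta_B,\qquad
\pi_B=\frac{(\det S_B)^2\det\Theta_B}{\sum_{B'}(\det S_{B'})^2\det\Theta_{B'}},
\end{equation}
where $B$ runs over the sets of $n$ linearly independent rows of $S$. Each $\ell_B=\log\det\Theta_B$ is a linear form in $(x,w)$, and
\[
\nabla\pi_B=\pi_B\Big(\nabla\ell_B-\sum_{B'}\pi_{B'}\nabla\ell_{B'}\Big).
\]
For a given $n$ there are only finitely many possible matrices $S_B$ and forms $\ell_B$, so both claims follow.
\end{proof}

\section{Convergence on the unconstrained model}\label{sec:upper}
We now let $f$, $P$ and $J$ refer to the $m$ experiments taken together. The estimates of Section \ref{sec:net} apply to each block. For a state and adjoint pair $z=(x,y)$, put
\[
T(z,w)=\big(f(x,w),\,-P(x,w)^Ty+\nabla e(x)\big),\qquad
g(z,w)=\frac{\partial f}{\partial w}(x,w)^Ty.
\]
The map $T(\cdot,w)$ has a unique fixed-point $z^*(w)$, and $g(z^*(w),w)=\nabla E(w)$. Its iterates converge to $z^*(w)$ from any starting point, because the states converge and $\|P(x^*(w),w)^T\|_1<1$. As in \cite{flynn}, increments are measured in the norm
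\[
\|(x,y)\|_Z=p\sum_{l}\|x^l\|_\infty+\max_l\|y^l\|_1 .
\]

\begin{algorithm}
\caption{Persistent adjoint method \cite{flynn}}\label{algo}
\begin{algorithmic}[1]
\State $g_0\gets g(z_0,w_0)$
\For{$k=1,2,\ldots$}
\State $z_k\gets z_{k-1}$
\Repeat
\State $z\gets z_k$, \quad $z_k\gets T(z,w_{k-1})$
\Until{$\|z_k-z\|_Z\leq\delta\|g_{k-1}\|_2$}
\State $g_k\gets g(z_k,w_{k-1})$, \quad $w_k\gets w_{k-1}-\epsilon g_k$
\EndFor
\end{algorithmic}
\end{algorithm}

We use the Euclidean norm on $\reals^D$. Parameters $(\epsilon,\delta)$ for the Frobenius norm on symmetric matrices, which is used in \cite{flynn}, correspond to $(\epsilon/2,\delta/\sqrt2)$ here.

Given the starting point $w_0$, define
\begin{equation}\label{Mdef}
M=\max\big\{1,\ \sup\{M(w):E(w)\leq E(w_0)\}\big\}.
\end{equation}
This number is finite and can be bounded from the data. Indeed, in each experiment the equilibrium satisfies $\sum_je^{w_{ij}+x_j^*}\leq e^{b_i-x^*_i}$, and on the sublevel set $\|x^*-\widetilde x\|_\infty\leq\sqrt{mE(w_0)}$. Therefore
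\begin{equation}\label{Mdata}
\sqrt M\leq\exp\Big(\max_{l,i}b_i^l-\min_{l,i}\widetilde x_i^l+\sqrt{mE(w_0)}\Big).
\end{equation}

The proof of the next theorem follows the inductive pattern of \cite[Theorem 2.1]{flynn}. The gain comes from expressing the gradient error through $J$, so that the adjoint increment is never multiplied by a power of $M$.

\begin{thm}\label{upper}
For all $n$, $m$ and $\bar E>0$ there is a constant $c>0$ with the following property. Suppose that an instance of \eqref{problem} and the inputs of Algorithm \ref{algo} satisfy:
\begin{enumerate}
\item $E(w_0)\leq\bar E$,
\item $0<\|g(z_0,w_0)\|_2\leq2\|\nabla E(w_0)\|_2$ and $\|x_0-x^*(w_0)\|_\infty\leq\epsilon\|\nabla E(w_0)\|_2$,
\item $0<\epsilon,\delta\leq c$ and $p\geq1$,
\item at least one of the inequalities
\[
\text{\rm(a)}\quad\sqrt M\,\frac\delta p\leq c,\qquad\qquad
\text{\rm(b)}\quad\sqrt M\,\epsilon\,\Big(1+\sqrt{ME(w_0)}\Big)\leq c.
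\]
\end{enumerate}
Then every inner loop terminates, and for all $k\geq1$,
\begin{equation}\label{descent}
E(w_k)\leq E(w_{k-1})-\frac\epsilon4\|\nabla E(w_{k-1})\|_2^2.
\end{equation}
In particular, $\sum_k\|\nabla E(w_k)\|_2^2\leq4E(w_0)/\epsilon$ and $\nabla E(w_k)\to0$.
\end{thm}
\begin{proof}
Write $\kappa=\sqrt M$ and $\gamma_k=\|\nabla E(w_k)\|_2$. The letter $C$ denotes constants depending only on $n$, $m$ and $\bar E$, and $c$ is chosen small relative to them. Norms without a subscript are Euclidean.

By Proposition \ref{sens}, $x^*$ is $C$-Lipschitz and $\|\nabla E\|\leq C\sqrt E$. Moreover, $(x,w)\mapsto J(x,w)^T\nabla e(x)$ is Lipschitz on any region $\|x-\widetilde x\|\leq R$, with a constant depending only on $n$, $m$ and $R$. Thus $\nabla E$ is $C$-Lipschitz on every unit ball centered in the sublevel set $\{E\leq E(w_0)\}$.

For case (b) we use the function
\[
\Psi(x,w)=\|x-x^*(w)\|_\infty+\|f(x,w)-x^*(w)\|_\infty .
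\]
It is $C_1$-Lipschitz in $w$, for some $C_1\geq1$ depending only on $n$ and $m$. On the sublevel set, Proposition \ref{twostep} gives
\begin{equation}\label{psi}
\Psi(f(x,w),w)\leq\Psi(x,w)-\frac{\|x-x^*(w)\|_\infty}{2\kappa}\leq\Big(1-\frac1{4\kappa}\Big)\Psi(x,w).
\end{equation}
We show by induction that
\begin{equation}\label{ind}
E(w_k)\leq E(w_0),\qquad0<\|g_k\|\leq4\gamma_k,
\end{equation}
and, in case (b), that
\begin{equation}\label{indb}
\Psi(x_k,w_k)\leq12C_1\kappa\epsilon\gamma_k.
\end{equation}
For $k=0$ these follow from the second assumption.

Assume them for $k-1$, and write $w=w_{k-1}$ and $\gamma=\gamma_{k-1}$. The tolerance of loop $k$ is positive, so the loop terminates. Let $z=(x,y)$ and $z_k=(x+r,y+v)$ be its last two iterates, and let $d=\|x-x^*(w)\|_\infty$. The stopping test gives
\[
\|r\|_\infty\leq4\delta\gamma/p,\qquad\|v\|\leq C\delta\gamma.
\]
Since $f$ is nonexpansive, $\|r\|_\infty\leq2d$, and two applications of $f$ move $x$ by at most $2\|r\|_\infty$. Proposition \ref{twostep} then gives $d\leq4\kappa\|r\|_\infty$. In case (b) we also have $d\leq12C_1\kappa\epsilon\gamma$, by \eqref{psi} and \eqref{indb}. In either case it follows that
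\begin{equation}\label{stateerr}
d+\kappa\sqrt{E(w_0)}\,\|r\|_\infty\leq Cc\gamma.
\end{equation}
In particular $d\leq1$ when $c$ is small.

The definition of $v$ reads $(I+P(x,w)^T)y=\nabla e(x)-v$. This has two consequences. First, $g(z,w)=J(x,w)^T(\nabla e(x)-v)$, and therefore
\[
\|g(z,w)-\nabla E(w)\|\leq C(d+\|v\|).
\]
Second, by Proposition \ref{twostep} and $\gamma\leq C\sqrt{E(w_0)}$,
\[
\|y\|\leq C\kappa\big(\sqrt{E(w_0)}+d+\|v\|\big)\leq C\kappa\sqrt{E(w_0)}.
\]
As $\partial f/\partial w$ is bounded and Lipschitz, $\|g_k-g(z,w)\|\leq C(\|v\|+\|r\|\,\|y\|)$. Combining these estimates with \eqref{stateerr},
\[
\|g_k-\nabla E(w)\|\leq C(\delta+c)\gamma\leq\gamma/2.
\]
Hence $\gamma/2\leq\|g_k\|\leq3\gamma/2$ and $\langle g_k,\nabla E(w)\rangle\geq\gamma^2/2$. The Lipschitz bound on $\nabla E$ now gives
\[
E(w_k)\leq E(w)-\epsilon\gamma^2/2+C\epsilon^2\gamma^2,\qquad\gamma_k\geq(1-C\epsilon)\gamma.
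\]
For small $c$ these imply \eqref{descent} and \eqref{ind}.

Finally, in case (b) we may assume $C\epsilon\leq1/(8\kappa)$. The loop applies $f$ at least once, so
\[
\Psi(x_k,w_k)\leq\Big(1-\frac1{4\kappa}\Big)12C_1\kappa\epsilon\gamma+\frac32C_1\epsilon\gamma
=\Big(1-\frac1{8\kappa}\Big)12C_1\kappa\epsilon\gamma\leq12C_1\kappa\epsilon\gamma_k.
\]
This completes the induction. Summing \eqref{descent} gives the last assertion.
\end{proof}

If $\nabla E(w_0)\neq0$, the second assumption holds for all $z_0$ close enough to $z^*(w_0)$. Taking $p$ equal to the right side of \eqref{Mdata}, one may use $\epsilon=\delta=c$ however strong the binding is.

The constant $c$ must depend on $n$. Consider exact data for a path in which species $1$ has free concentration $1$, the other species have free concentration $\eta^n$, and the complex $\{i,i+1\}$ has concentration $\eta^i$. As $\eta\to0$, one term dominates \eqref{convex}, and $J\dot w$ tends to the solution of $\dot x_1=0$, $\dot x_i+\dot x_{i+1}=-\dot w_{i,i+1}$. Alternating signs in $\dot w$ show that the limit has squared norm at least $n(2n-1)/6\geq n^2/4$. The Hessian of $E$ at the solution is $2J^TJ$, so for $\epsilon>4/n^2$ even an exact gradient step can increase the loss.

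\section{Divergence of the linearized method}\label{sec:linear}
We turn to the lower bound. The example consists of a tightly bound pair of species, each of which also binds a ligand of its own.

\subsection{Problem formulation}\label{sec:example}
Let $n=4$, $m=1$ and $D=\{\{1,2\},\{1,3\},\{2,4\}\}$. For small $h>0$ define the data and the rates $w^*$ by
\begin{equation}\label{example}
\begin{gathered}
e^{b}=(1/h,\,1/h,\,100,\,100),\qquad e^{\widetilde x}=(1,\,1,\,99,\,99),\\
e^{w^*_{12}}=1/h-2,\qquad e^{w^*_{13}}=e^{w^*_{24}}=1/99.
\end{gathered}
\end{equation}
Then $x^*(w^*)=\widetilde x$ and $z^*(w^*)=(\widetilde x,0)$. With $\nu=1/100$, the nonzero entries of $P$ at this point are
\[
P_{12}=P_{21}=1-2h,\qquad P_{13}=P_{24}=h,\qquad P_{31}=P_{42}=\nu.
\]

Linearize $T$ and $g$ at $(z^*(w^*),w^*)$. The linearized algorithm preserves deviations of the form
\begin{gather*}
x=(x_1,-x_1,x_3,-x_3),\qquad y=(y_1,-y_1,y_3,-y_3),\\
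(w_{12},w_{13},w_{24})=(0,\omega,-\omega).
\end{gather*}
On this subspace one inner iteration is
\begin{equation}\label{lin}
\begin{aligned}
x_1^+&=(1-2h)x_1-h(x_3+\omega),&\quad y_1^+&=(1-2h)y_1-\nu y_3+2x_1,\\
x_3^+&=-\nu(x_1+\omega),&y_3^+&=-hy_1+2x_3,
\end{aligned}
\end{equation}
and the gradient estimate is $(0,g,-g)$ with $g=-hy_1-\nu y_3$.

For the rest of this section, $t=1,2,\ldots$ counts all inner iterations, and $g_t$ is the scalar $g$ after iteration $t$. Call $t$ a \emph{stop} if an inner loop ends there. Then $\omega_t=\omega_{t-1}-u_t$, where $u_t=\epsilon g_t$ at stops and $u_t=0$ otherwise. Let $ha_t$, $r_t$, $v_t$ and $s_t$ be the increments of $x_1$, $x_3$, $y_1$ and $y_3$ in iteration $t$. Taking differences in \eqref{lin} gives
\begin{equation}\label{rec}
\begin{aligned}
a_{t+1}&=(1-2h)a_t+u_t-r_t,&\quad r_{t+1}&=\nu(u_t-ha_t),\\
v_{t+1}&=(1-2h)v_t+2ha_t-\nu s_t,&s_{t+1}&=2r_t-hv_t,\\
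g_{t+1}&=g_t-hv_{t+1}-\nu s_{t+1}.
\end{aligned}
\end{equation}
The stopping test compares
\[
R_t=p\max\{h|a_t|,|r_t|\}+2|v_t|+2|s_t|
\]
with the tolerance $\sqrt2\,\delta|g_{t'}|$, where $t'$ is the last stop before $t$.

In order to pass to limits later, we allow ties to be broken arbitrarily. A \emph{linear run} is a solution of \eqref{rec}, with a set of stops containing $t=1$, such that for $t>1$ the number $R_t$ is at most the tolerance at stops and at least the tolerance at other times. A nonzero multiple of a linear run is again a linear run.

\begin{asu}\label{beyond}
The parameters satisfy $0<\epsilon,\delta\leq1\leq p$ and $0<h\leq c_0\min\{\epsilon,\delta/p\}$, where $c_0$ is a sufficiently small absolute constant.
\end{asu}

All constants implied by $O(\cdot)$ in this section are absolute, and $c_0$ is chosen after them.

\subsection{Growth of the gradient estimates}
The mechanism is as follows. A positive update $u_t$ first reaches $v$ through the ligand, and lowers it by about $2\nu^2u_t$. It also creates a state error, measured by $a$, that decays on the time-scale $1/h$ and slowly raises $v$. Thus $v$ comes back to zero while most of the state error is still present, and the test accepts the iterate. The errors of successive updates accumulate and carry $\omega$ far past the solution. When the test finally detects them, a long inner loop reveals a larger gradient of the opposite sign, and the process repeats.

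We need two consequences of \eqref{rec}. Eliminating $r$ and $s$ gives, for $t\geq3$,
\begin{align}
a_{t+1}&=(1-2h)a_t+\nu ha_{t-1}+u_t-\nu u_{t-1},\label{adelay}\\
v_{t+1}&=(1-2h)v_t+\nu hv_{t-1}+2ha_t+2\nu^2ha_{t-2}-2\nu^2u_{t-2}.\label{vdelay}
\end{align}
Next, put
\[
\bar a=a-r,\qquad\bar v=v-\nu s-2\nu r,\qquad\bar g=g-2\nu r+hv.
\]
For an interval of times $[t',t'')$, let $\Sigma_u$, $\Sigma_a$ and $\Sigma_v$ be the sums of $u_t$, $ha_t$ and $hv_t$ over the interval. Substituting in \eqref{rec} and summing yields
\begin{align}
\bar a_{t''}-\bar a_{t'}&=(1-\nu)\Sigma_u-(2-\nu)\Sigma_a,\label{suma}\\
\bar v_{t''}-\bar v_{t'}&=-2\nu^2\Sigma_u+2(1+\nu^2)\Sigma_a-(2-\nu)\Sigma_v,\label{sumv}\\
\bar g_{t''}-\bar g_{t'}&=-2\nu^2\Sigma_u+2\nu^2\Sigma_a-(1-\nu)\Sigma_v.\label{sumg}
\end{align}

\begin{prop}\label{free}
Let Assumption \ref{beyond} hold, and let $t'$ be a stop of a linear run with $g_{t'}\neq0$. Then there is a next stop $t''$. If $|a|,|r|,|v|,|s|,|g|\leq B$ at time $t'$, then all five quantities are $O(B)$ for $t'\leq t\leq t''+2$.
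\end{prop}
\begin{proof}
One step of \eqref{rec} multiplies the largest of the five magnitudes by at most an absolute constant. This deals with the first three steps after $t'$ and the two steps after $t''$. For $t\geq t'+3$ and before the next stop, the terms in $u$ are absent from \eqref{adelay} and \eqref{vdelay}. Induction then gives
\[
|a_t|\leq C_2B(1-h)^{t-t'},\qquad|v_t|\leq3C_2B(1-h)^{t-t'}
\]
up to and including the next stop, for an absolute constant $C_2$. Bounds of the same form follow for $r_t$ and $s_t$. The sums in \eqref{sumg} are therefore $O(B)$, and so is $g_t$. If there were no further stop, $R_t$ would tend to zero while the tolerance stayed positive, which is impossible.
\end{proof}

Call a stop \emph{settled} if at that time
\[
g\neq0,\qquad vg\leq0,\qquad|a|,|v|\leq|g|/100,\qquad|r|,|s|\leq h|g|.
\]

\begin{prop}\label{growth}
Let Assumption \ref{beyond} hold. In every linear run that has a settled stop, the sequence $\omega_t$ is unbounded.
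\end{prop}
\begin{proof}
Let $t_0$ be a settled stop, and scale the run so that $g_{t_0}=1$. We show that either $\omega_t\to-\infty$, or there is a later settled stop with $|g|\geq360$. Since $\omega$ changes by $\epsilon|g|$ at each stop, repeating this argument proves the proposition.

\medskip\noindent\textit{Step 1: the state error accumulates.}
Let $t_0<t_1<\cdots$ be the successive stops, and let $G_j=g_{t_j}$. Consider the following statement $(H_j)$:
\begin{enumerate}
\item $G_i\geq G_{i-1}/2$ for $1\leq i\leq j$,
\item $|r|+2|v|+2|s|\leq3G_j$ at time $t_j$,
\item $v_t\leq0$ for $t_0+3\leq t\leq t_j+2$.
\end{enumerate}
Statement $(H_0)$ holds because $t_0$ is settled. For the same reason $v_{t_0}\leq0$, and \eqref{rec} shows that $v_{t_0+1}$ and $v_{t_0+2}$ are bounded above by $O(h)$.

Assume $(H_j)$ and $|a_{t_j}|\leq10^6G_j$. We prove $(H_{j+1})$. By Proposition \ref{free}, the stop $t_{j+1}$ exists and all variables are $O(G_j)$ on $[t_j,t_{j+1}+2]$. Equation \eqref{vdelay} gives
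\begin{equation}\label{vstep}
v_{t+1}-v_t=-2\nu^2u_{t-2}+O(hG_j),\qquad t_j+2\leq t\leq t_{j+1}+1.
\end{equation}
Since $v_{t_j+2}\leq O(hG_j)$, $u_{t_j}=\epsilon G_j$ and $h\leq c_0\epsilon$, we obtain $v_{t_j+3}\leq-\nu^2\epsilon G_j$. All later increments in \eqref{vstep} are $O(hG_j)$.

Suppose that $v$ is positive somewhere in $[t_j+3,t_{j+1}+2]$, and let $t$ be the first such time. Then $t\geq t_j+6$, again because $h\leq c_0\epsilon$. The time $t^*=t-3$ therefore satisfies $t_j+3\leq t^*<t_{j+1}$ and $v_{t^*}=O(hG_j)$. As $u_{t^*-1}=u_{t^*-2}=0$, the numbers $r_{t^*}$ and $s_{t^*}$ are also $O(hG_j)$. Using $ph\leq c_0\delta$,
\[
R_{t^*}=O(phG_j)<\sqrt2\,\delta G_j.
\]
This forces $t^*$ to be a stop, a contradiction. The third part of $(H_{j+1})$ follows.

Now put
\[
U=\bar a+\beta_1\bar v,\qquad V=\bar g-\beta_2\bar v,\qquad
\beta_1=\frac{2-\nu}{2(1+\nu^2)},\qquad\beta_2=\frac{\nu^2}{1+\nu^2}.
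\]
These combinations eliminate $\Sigma_a$ from \eqref{suma}--\eqref{sumg}:
\begin{equation}\label{UV}
\begin{aligned}
U_{t+1}-U_t&=(1-\nu-2\nu^2\beta_1)u_t-(2-\nu)\beta_1hv_t,\\
V_{t+1}-V_t&=-2\beta_2u_t-\big(1-\nu-(2-\nu)\beta_2\big)hv_t.
\end{aligned}
\end{equation}
Both coefficients of $hv_t$ are negative. So the terms in $v_t$ are nonnegative on $[t_0,t_{j+1})$, apart from errors $O(h^2)$ at times $t_0+1$ and $t_0+2$. Those two times can lie in $[t_j,t_{j+1})$ only if $j\leq2$, and then $G_j\geq1/4$. Hence $V_{t_{j+1}}\geq V_{t_j}-3\nu^2G_j$.

For any $G>0$, the definitions give
\begin{equation}\label{boundary}
|r|+2|v|+2|s|\leq3G\quad\Longrightarrow\quad|U-a|\leq4.5\,G,\quad|V-g|\leq0.07\,G.
\end{equation}
This applies with $G=G_j$ at time $t_j$, and also at time $t_{j+1}$, where the stopping test gives $|r|+2|v|+2|s|\leq\sqrt2\,G_j$. Therefore
\[
G_{j+1}\geq(1-0.14-3\nu^2)G_j\geq G_j/2.
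\]
Since $\sqrt2\,G_j\leq3G_{j+1}$, the remaining parts of $(H_{j+1})$ follow.

By \eqref{UV}, the quantity $U+1000V$ is nondecreasing during this induction, apart from the two errors $O(h^2)$. At time $t_0$ it is at least $999$. So \eqref{boundary} shows that
\begin{equation}\label{invariant}
a_{t_j}+1100\,G_j\geq990
\end{equation}
at every stop that the induction reaches. If $|a_{t_j}|\leq10^6G_j$ for all $j$, then the $G_j$ are bounded below by a positive number and $\omega_t\to-\infty$. Otherwise let $\tau=t_j$ be the first stop with $|a_{t_j}|>10^6G_j$, and write $A=a_\tau$ and $G=g_\tau>0$. By \eqref{invariant}, Proposition \ref{free} and $(H_j)$,
\begin{equation}\label{peak}
A\geq900,\qquad10^6G<A=O(G),\qquad|r_\tau|+2|v_\tau|+2|s_\tau|\leq3G.
\end{equation}

\medskip\noindent\textit{Step 2: the test begins to fail.}
Let $N=\lceil5G/(hA)\rceil$ and $\tau'=\tau+N$. By \eqref{peak}, $N>3$ and $hN\leq10^{-5}$. We claim that for $\tau\leq t\leq\tau'$,
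\begin{equation}\label{box}
|a_t-A|\leq A/10,\quad|v_t|\leq20G,\quad|r_t|\leq3G,\quad|s_t|\leq7G,\quad0<g_t\leq2G,
\end{equation}
and that $g_t\geq g_{t-1}/2$ if $t>\tau$. The claim holds at $\tau$. Suppose it holds up to some $t<\tau'$.

The bounds on $r_{t+1}$ and $s_{t+1}$ follow from \eqref{rec}, as does the preliminary bound $|v_{t+1}|\leq21G$. Hence, at times $\tau$ and $t+1$,
\begin{equation}\label{bars}
|\bar a-a|\leq3G,\qquad|\bar v-v|\leq0.13\,G,\qquad|\bar g-g|\leq0.07\,G.
\end{equation}
We have $g_{t+1}=g_t-2\nu r_t-hv_{t+1}+\nu hv_t$. If $t=\tau$, this is at least $0.9\,G$. If $t>\tau$, it equals
\[
g_t-2\nu^2u_{t-1}+h\big(2\nu^2a_{t-1}-v_{t+1}+\nu v_t\big).
\]
The bracket is positive because $2\nu^2a_{t-1}\geq180G$, and $u_{t-1}\leq g_{t-1}\leq2g_t$. In both cases $g_{t+1}\geq g_t/2>0$.

Over the interval $[\tau,t+1)$ we have $\Sigma_u\geq0$, $0\leq\Sigma_a\leq5.6\,G$ and $|\Sigma_v|\leq0.001\,G$. Equation \eqref{sumg} and \eqref{bars} give
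\[
g_{t+1}+2\nu^2\Sigma_u\leq1.2\,G.
\]
So $g_{t+1}\leq2G$ and $\Sigma_u\leq6000G$. Then \eqref{suma} gives $|a_{t+1}-A|\leq6020G\leq A/10$. Finally, \eqref{sumv} and $|v_\tau|\leq1.5\,G$ give
\begin{equation}\label{vrise}
|v_{t+1}-2\Sigma_a|\leq3G,
\end{equation}
so $|v_{t+1}|\leq20G$. This proves the claim.

For $\tau'-3\leq t\leq\tau'$, the sum $\Sigma_a$ over $[\tau,t)$ is at least $0.9Ah(N-3)\geq4.4\,G$, so \eqref{vrise} gives $v_t\geq5G$. By \eqref{box}, the tolerance in force lies in $(0,2\sqrt2\,G]$, and a stop requires $|v|\leq1.5\,G$. Thus none of these four times is a stop. By Proposition \ref{free} there is a first stop $\tau''>\tau'$, and $|v_{\tau''}|\leq1.5\,G$.

\medskip\noindent\textit{Step 3: the gradient reverses.}
For $\tau'\leq t<\tau''$ the terms in $u$ are absent from \eqref{adelay} and \eqref{vdelay}, and the remaining coefficients are positive. Therefore $a$ and $v$ stay positive, and
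\[
a_{t+1}\geq(1-2h)a_t,\qquad v_{t+1}\geq(1-2h)v_t.
\]
Together with \eqref{box}, this gives $a_{t-1}\leq2a_t$ on $[\tau',\tau'']$.

Since $v_{\tau''}<v_{\tau'}$, there is a time $t\in[\tau',\tau'')$ with $v_{t+1}<v_t$. By \eqref{vdelay}, $a_t<v_t$ at that time. This inequality persists until $\tau''$, because
\[
v_{t+1}-a_{t+1}\geq(1-2h)(v_t-a_t)+h(2a_t-\nu a_{t-1}).
\]
Using also $r_{\tau''}=-\nu ha_{\tau''-1}$ and $s_{\tau''}=-2\nu ha_{\tau''-2}-hv_{\tau''-1}$, we find that at time $\tau''$,
\begin{equation}\label{end}
0<a<v\leq1.5\,G,\qquad|r|,|s|\leq2hG.
\end{equation}

Over $[\tau',\tau'')$ we have $\Sigma_u=0$. Equation \eqref{suma} gives $2\Sigma_a\geq0.9A-5G$, so $\Sigma_a\geq0.44A$. Since $\bar v_{\tau''}<\bar v_{\tau'}$, equation \eqref{sumv} gives $\Sigma_v\geq\Sigma_a$. Equation \eqref{sumg} now yields
\[
g_{\tau''}\leq2.1\,G-(1-\nu-2\nu^2)\Sigma_a\leq-0.4A.
\]
By \eqref{peak}, $|g_{\tau''}|$ is at least $360$ and at least $4\cdot10^5G$. In view of \eqref{end}, the stop $\tau''$ is settled.
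\end{proof}

Suppose the linearized method starts with $\omega_0\neq0$ and with the state and adjoint at equilibrium. Solving \eqref{lin} gives
\begin{equation}\label{equil}
x_1=-\frac{1-\nu}{2-\nu}\,\omega_0,\qquad x_3=-\frac{\nu}{2-\nu}\,\omega_0,\qquad
g=\lambda\omega_0,\qquad\lambda=2\,\frac{(1-\nu)^2+\nu^2}{(2-\nu)^2}.
\end{equation}
All increments vanish at $t=1$, so this time is a settled stop. By Proposition \ref{growth}, the iterates $\omega_t$ and the true gradients $\lambda\omega_t$ of the linearized problem are unbounded.

\section{A lower bound for mass action kinetics}\label{sec:lower}
We can now state the main result. It concerns Algorithm \ref{algo} on the nonlinear network, with every rate being fitted.

\begin{thm}\label{lower}
Let Assumption \ref{beyond} hold. Apply Algorithm \ref{algo} to the problem \eqref{example}, starting from
\[
w_0=w^*+\sigma(0,1,-1),\qquad z_0=z^*(w_0),\qquad\sigma>0.
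\]
Then the following hold.
\begin{enumerate}
\item The point $w^*$ is the only zero of $E$, and the eigenvalues of $\nabla^2E(w^*)$ lie in $[10^{-4},1.1]$.
\item For all small $\sigma$, the constant \eqref{Mdef} satisfies $h^{-2}/2\leq M\leq2h^{-2}$.
\item The iterates produced by the algorithm satisfy
\[
\lim_{\sigma\to0}\ \sup_k\frac{E(w_k)}{E(w_0)}=\infty.
\]
\end{enumerate}
The last two statements also hold when $D$ contains all six pairs, the data are unchanged, and the three additional rates start at $e^{w_{ij}}=\sigma^2$.
\end{thm}
\begin{proof}
If $x^*(w)=\widetilde x$, the equations for species $3$ and $4$ determine $w_{13}$ and $w_{24}$, and the equation for species $1$ then determines $w_{12}$. So $w^*$ is the only zero.

The Hessian at $w^*$ is $2J^TJ$. By \eqref{equil}, the vector $(0,1,-1)$ is an eigenvector with eigenvalue $\lambda\in(0.49,0.5)$. On its orthogonal complement the deviations satisfy $w_{13}=w_{24}$, $x_1=x_2$ and $x_3=x_4$, and the linearized equilibrium equations are
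\[
(2-2h)x_1=-(1-2h)w_{12}-h(x_3+w_{13}),\qquad x_3=-\nu(x_1+w_{13}).
\]
In the orthonormal coordinates $(w_{12},\sqrt2\,w_{13})$ and $(\sqrt2\,x_1,\sqrt2\,x_3)$, this block of $J$ tends as $h\to0$ to
\[
\begin{pmatrix}-1/\sqrt2&0\\ \nu/\sqrt2&-\nu\end{pmatrix}.
\]
The corresponding limit of $2J^TJ$ has trace $1+3\nu^2$ and determinant $2\nu^2$. This proves the first statement for small $c_0$.

For the second statement, $M\geq M(w_0)\geq(1/h-2)/h$, while \eqref{Mdata} gives $M\leq h^{-2}\exp(2\sqrt{E(w_0)})$.

Suppose the third statement fails. Then $\sup_kE(w_k)/E(w_0)$ is bounded along some sequence $\sigma\to0$. The numbers $h$, $\epsilon$, $\delta$ and $p$ are fixed throughout. Index each run by the total number $t$ of inner iterations, which makes sense even if some inner loop does not terminate. Let $z^{(t)}$ and $w^{(t)}$ be the variables after iteration $t$ and any update that follows it. By a diagonal argument, we may pass to a subsequence along which, for each $t$, the outcome of the stopping test at time $t$ is eventually constant. The time $t=1$ is always a stop.

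The maps $T$, $g$ and $z^*$ are smooth, and $g$ vanishes at $(z^*(w^*),w^*)$. By induction on $t$, the rescaled deviations
\[
\sigma^{-1}\big(z^{(t)}-z^*(w^*),\ w^{(t)}-w^*\big)
\]
converge to the iterates of the linearized method with the limiting set of stops, started at equilibrium with $\omega_0=1$. Both sides of each stopping test converge after division by $\sigma$, and weak inequalities are preserved. The limit is therefore a linear run, and $t=1$ is a settled stop.

Since $E(w)=\|J(w-w^*)\|_2^2+o(\|w-w^*\|_2^2)$, for each fixed $t$ we have
\[
E(w^{(t)})/E(w_0)\to\omega_t^2.
\]
Thus $\omega_t$ is bounded, which contradicts Proposition \ref{growth}.

Finally, suppose the three additional reactions are present. Over any fixed number of iterations their components of $g$ are $O(\sigma^2)$, so their rates remain $O(\sigma^2)$. They change $T$, $g$ and $z^*$ by $O(\sigma^2)$, which leaves the rescaled limit unchanged. The proof of the second statement applies as it stands.
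\end{proof}

By the first statement, gradient descent with exact gradients and the same step-size decreases $E$ and converges linearly from all points near $w^*$. The overshoot is therefore caused by the time-scaling. Assumption \ref{beyond} covers the parameter values of the experiments in \cite{flynn} once $h$ is small enough.

Together, the two theorems determine the threshold up to a constant factor.

\begin{cor}\label{sharp}
Fix $n\geq4$ and $m=1$. There are constants $c,C>0$ such that the following holds for all $0<\epsilon,\delta\leq c$, $p\geq1$ and $\bar M\geq1$. Consider the runs of Algorithm \ref{algo} on instances of \eqref{problem} for which
\[
z_0=z^*(w_0),\qquad\nabla E(w_0)\neq0,\qquad M\leq\bar M,\qquad E(w_0)\leq1/\bar M.
\]
\begin{enumerate}
\item If $\min\{\epsilon,\delta/p\}\leq c\,\bar M^{-1/2}$, then in every such run $E(w_k)$ decreases and $\nabla E(w_k)\to0$.
\item If $\min\{\epsilon,\delta/p\}\geq C\,\bar M^{-1/2}$, then there is a single instance with exact data on which $\sup_kE(w_k)/E(w_0)$ is unbounded over such runs.
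\end{enumerate}
\end{cor}
\begin{proof}
For the first part, apply Theorem \ref{upper} with $\bar E=1$, noting that $1+\sqrt{ME(w_0)}\leq2$. For the second, take $C=\sqrt2/c_0$ and apply Theorem \ref{lower} with $h=\sqrt{2/\bar M}$. If $n>4$, add species that take part in no reaction and have $b_i=\widetilde x_i=0$. Their state and adjoint variables remain zero.
\end{proof}

\section{Conclusion}
On heterodimerization networks of a given size and initial loss, the persistent adjoint method can use a step-size and tolerance that do not depend on the reaction rates. It suffices to start accurately and to give the state a weight of order $\sqrt M$ in the stopping test. For a fixed small step-size and tolerance, no weight of smaller order guarantees descent. Near an exact fit, the worst-case threshold for descent is $\min\{\epsilon,\delta/p\}\asymp M^{-1/2}$. The obstruction is a cancellation between a fast and a slow response of the adjoint, which the stopping test mistakes for convergence.

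Several questions remain. We do not know whether the factor $1+\sqrt{ME(w_0)}$ in Theorem \ref{upper} is needed far from an exact fit. We have not optimized the dependence of $c$ on $n$ or the absolute constant $c_0$. It would also be interesting to describe the nonlinear iteration after the overshoot of Theorem \ref{lower}, when quadratic terms have excited the modes that are absent from \eqref{lin}.

\end{document}
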